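\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,mathtools,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label=\textit{(\roman*)}}

\newtheorem{maintheorem}{Theorem}
\newtheorem{maincorollary}[maintheorem]{Corollary}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Rm}{\mathrm{Rm}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\vol}{\mathrm{vol}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Jac}{Jac}

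\title{Distributions of triangles and quadruples\\ determine generic Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gromov--Vershik theorem recovers a metric measure space from its curvature measures $\mu_n$, the laws of the distance matrices of $n$ random points.
It uses all $n$ at once, whereas only very small $n$ can be estimated from data.
We show that for a generic Riemannian manifold small $n$ loses nothing, however large the dimension.
A generic smooth metric on a closed manifold of dimension at least three is determined by $\mu_3$ among all closed Riemannian manifolds.
The Taylor series at the origin of the joint distribution function of two sides of a random triangle is already enough, while the corresponding series for $\mu_2$ does not even determine the topology.
The measure $\mu_4$ determines such a generic manifold among all metric measure spaces, and convergence of $\mu_4$ to it forces convergence of every $\mu_n$.
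Consequently, the distributions of all Lipschitz metric $n$-point invariants can be estimated consistently from independent quadruples.
The proofs rest on the second-order effect of high-frequency waves on the volumes of small balls.
\end{abstract}

\section{Introduction}

Let $(X,d_X,\mu_X)$ be a metric measure space (mm-space), that is, a complete separable metric space with a Borel probability measure.
Draw $x_1,\dots,x_n$ independently from $\mu_X$ and put $d_{ij}\coloneqq d_X(x_i,x_j)$.
The law $\mu_{n,X}$ of the matrix $(d_{ij})$ is the \emph{$n$-th curvature measure} of $X$.
Gromov and Vershik proved that the sequence $(\mu_{n,X})_{n\geq2}$ is a complete invariant \cite{Gro07,Ver04}.

Bleher, G\'omez, M\'emoli, Neumann and Ott \cite{BGM} base a method of data analysis on these measures.
They call a measurable function $F$ of the distance matrix a \emph{metric $n$-point invariant}, and they estimate its distribution $\nu_{F,X}\coloneqq F_\#\mu_{n,X}$ from $N$ independent $n$-tuples.
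Their bound on the $1$-Wasserstein error decays like $N^{-1/\binom n2}$ for $n\geq3$, and their applications use $n\leq4$.
So the reconstruction theorem needs $n\to\infty$, while the sampling theory needs $n$ to be very small.
This leaves open how much of a space survives in $\mu_3$ or $\mu_4$.

A count of variables suggests that little survives.
A Riemannian metric in dimension $m$ consists of functions of $m$ variables, whereas $\mu_3$ and $\mu_4$ are measures on $\R^3$ and $\R^6$.
We prove that generically everything survives.

Throughout, manifolds are smooth, closed and connected.
A Riemannian manifold is an mm-space with its geodesic distance and normalized volume.
A property is \emph{generic} if it holds on a countable intersection of open dense sets in the $C^\infty$ topology.
Such an intersection is dense by Baire's theorem.

\paragraph{Reconstruction from triangles.}
Consider the distribution functions of one side and of two sides of a random triangle,
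\[
H_X(r)\coloneqq\bbP(d_{12}\leq r),\qquad G_X(r,r')\coloneqq\bbP(d_{12}\leq r,\ d_{13}\leq r').
\]
For a Riemannian manifold both are smooth for small $r,r'\geq0$.
Our main result is the following.

\begin{maintheorem}\label{main:three}
Let $M$ be a manifold of dimension $m\geq3$, equipped with a generic Riemannian metric.
If $M'$ is any Riemannian manifold such that $G_{M'}$ and $G_M$ have the same Taylor series at the origin, then $M'$ is isometric to $M$.
In particular, $\mu_3$ determines $M$ among all Riemannian manifolds.
\end{maintheorem}

The manifold $M'$ need not be generic, close to $M$, or known to be diffeomorphic to it.
At the level of Taylor series, three points is the exact threshold.

\begin{maintheorem}\label{main:two}
Let $M$ and $M'$ be Riemannian manifolds of the same dimension $m\geq3$ and the same volume.
Then the metric of $M'$ is a uniform limit of smooth metrics $g'$ for which $H_{(M',g')}$ and $H_M$ have the same Taylor series at the origin.
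\end{maintheorem}

These results are proved in Sections~\ref{sec:three} and~\ref{sec:two}.

\paragraph{Reconstruction from quadruples.}
With a fourth point the competing space may be arbitrary, and the reconstruction is continuous.

\begin{maintheorem}\label{main:four}
Let $X$ be either
\begin{enumerate}
\item a manifold of dimension $m\geq3$ with a generic Riemannian metric, or
\item a manifold of dimension $m\geq2$ with a generic pair $(g,\omega)$ of a metric and a smooth positive density, where $\mu_X\coloneqq\omega/\omega(X)$.
\end{enumerate}
Then every mm-space $Y$ with $\mu_{4,Y}=\mu_{4,X}$ is isomorphic to $X$.
Moreover, if $Y_i$ are any mm-spaces with $\mu_{4,Y_i}\to\mu_{4,X}$ weakly, then $\mu_{n,Y_i}\to\mu_{n,X}$ weakly for every $n$.
\end{maintheorem}

No bound on the dimension, curvature or diameter of the $Y_i$ is assumed.
In particular, they may be finite spaces fitted to data.
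Write $\W_1$ for the $1$-Wasserstein distance and $\hat\mu_{4,N}$ for the empirical measure of the distance matrices of $N$ independent quadruples.

\begin{maincorollary}\label{main:sampling}
Let $X$ be as in Theorem~\ref{main:four}.
Let $\hat X_N$ minimize $\W_1(\mu_{4,Y},\hat\mu_{4,N})$ over all finite mm-spaces $Y$, up to an error $1/N$.
Then almost surely, for all $n$ and all Lipschitz metric $n$-point invariants $F$,
\[
\W_1\bigl(\nu_{F,\hat X_N},\nu_{F,X}\bigr)\longrightarrow0\qquad(N\to\infty).
\]
\end{maincorollary}

For instance, the persistence measures of all orders and degrees are recovered from quadruples, although no distance between points of different quadruples is observed.
Both results are proved in Section~\ref{sec:four}, where we also show that $\mu_6$ determines a generic surface with its area measure.
The arguments use Baire category and give no rate of convergence.
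They do not decide whether the whole of $\mu_2$ suffices in Theorem~\ref{main:three}, or whether $\mu_3$ suffices in Theorem~\ref{main:four}.

\paragraph{Volumes of small balls.}
Let $a_k(x)$ be the normalized Taylor coefficients of the volume of a small ball around $x$.
A transverse traceless wave of high frequency and amplitude $b(x)$ does not affect $a_k$ to leading linear order, but at second order it leaves a non-oscillating term proportional to $b^2$.
For large $k$ this term can dominate $a_k$ even though the wave is small in many derivatives.
It follows that the functions $a_k$ of a generic metric span a dense subspace of $L^2(M)$, and this density property is all that Theorem~\ref{main:four} needs.
Triangles reveal the Gram matrix of the $a_k$, which yields only an abstract isometry $L^2(M)\to L^2(M')$.
The main step towards Theorem~\ref{main:three} is to show that this isometry preserves positivity, so that it comes from a map $M'\to M$.

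\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} collects standard tools.
Section~\ref{sec:spanning} proves a four-point criterion for general mm-spaces.
Section~\ref{sec:waves} computes the effect of waves on the $a_k$.
Sections~\ref{sec:four}, \ref{sec:three} and~\ref{sec:two} treat quadruples, triangles and pairs.

\section{Related work}\label{sec:related}

\paragraph{Distance distributions.}
Boutin and Kemper \cite{BK04} proved that generic finite configurations in Euclidean space are determined by their distance distribution, and O'Hara \cite{OH26} proved that this distribution distinguishes generic planar polygons.
These are the closest earlier results known to us, and both concern objects with finitely many parameters.
M\'emoli and Needham \cite{MN22} study the inverse problem for curves, manifolds and metric graphs.
They construct non-congruent curves with equal distance distributions, characterize round spheres under curvature hypotheses, and determine generic metric trees from local distance distributions.
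The local distance distribution is the law of the random function $r\mapsto\mu_X(B(x_1,r))$, whose moments involve curvature measures of all orders.
Theorem~\ref{main:three} uses only its second moments.
For the question of which laws occur as $\mu_2$, see \cite{ABC24,TT26}.

\paragraph{Reconstruction from many points.}
Weak convergence of all $\mu_n$ defines the Gromov-weak topology \cite{GPW09}.
Xu and Wu \cite{XW26} show that Wasserstein distances between $n$-th curvature measures approach the Gromov--Wasserstein distance as $n\to\infty$.
Fefferman, Ivanov, Lassas and Narayanan \cite{FILN} reconstruct a manifold from noisy distances within one large sample.
In these results the size of the configurations grows with the desired accuracy.

\paragraph{Graph limits.}
The convergence statement in Theorem~\ref{main:four} is analogous to quasirandomness \cite{CGW89} and finite forcibility \cite{LS11}, and the expansion of squares in Section~\ref{sec:spanning} is a standard device there.
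Our density condition resembles the full-rank condition on the walk matrix that Godsil and McKay use to reconstruct graphs \cite{GM81}.

\paragraph{Curvature invariants and waves.}
The coefficients $a_k$ were studied by Gray and Vanhecke \cite{Gra73,GV79}.
The control of derivatives of curvature by the leading terms of integral invariants comes from work on isospectral compactness \cite{OPS88,Gil88,BPP92}.
The signed second-order effect of transverse traceless waves, and the two-scale expansions that describe it, are classical in general relativity \cite{Isa68,CB69}.
Our use of Baire's theorem follows the usual construction of universal families \cite{GE99}.

\section{Preliminaries}\label{sec:prelim}

This section recalls standard facts on mm-spaces, on volumes of small balls, and on curvature invariants.

\subsection{Isomorphisms and positive isometries}

Two mm-spaces are \emph{isomorphic} if there is a measure-preserving isometry between the supports of their measures.
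The Gromov--Vershik theorem states that this holds if and only if $\mu_{n,X}=\mu_{n,Y}$ for all $n$ \cite[Sec.~$3\frac12.5$]{Gro07}, \cite{Ver04}.
We also use the following known lemma, cf.\ \cite[Ch.~13]{EFHN}.

\begin{lemma}\label{lem:markov}
Let $\alpha,\alpha'$ be finite measures, and let $J\colon L^2(\alpha)\to L^2(\alpha')$ be a linear isometry, not necessarily onto.
Suppose that $J1=1$ and that $Jf\geq0$ whenever $f\geq0$.
Then $J$ preserves integrals, does not increase $L^\infty$ norms, and is multiplicative on $L^\infty(\alpha)$.
\end{lemma}
\begin{proof}
We have $\int Jf=\langle Jf,J1\rangle=\int f$, and positivity gives the bound on norms.
Let $f$ be bounded.
Since $J((f-t)^2)\geq0$ for all rational $t$, we get $J(f^2)\geq(Jf)^2$ almost everywhere.
Both sides have integral $\|f\|_2^2$, so they are equal.
Polarization gives multiplicativity.
\end{proof}

\subsection{Volume coefficients}

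Let $g$ be a metric and $\omega$ a smooth positive density on an $m$-manifold $M$.
In the \emph{weighted setting} we write $\bg\coloneqq(g,\omega)$.
In the \emph{Riemannian setting}, which is the default, $\omega=\vol_g$ and $\bg\coloneqq g$.
Write $\exp_x^*\omega=\Theta_x(v)\,dv$, where $dv$ is Lebesgue measure on $(T_xM,g_x)$.
The \emph{volume coefficients} are the smooth functions
\[
a_k(x)\coloneqq\frac{\Delta_v^k\Theta_x(0)}{2^kk!},\qquad k\geq0.
\]
Integrating the Taylor expansion of $\Theta_x$ gives, uniformly in $x$ as $r,\sigma\to0$,
\begin{align}
\omega(B(x,r))&\sim v_mr^m\sum_{k\geq0}\frac{a_k(x)\,r^{2k}}{(m+2)(m+4)\cdots(m+2k)},\label{eq:ball}\\
Z_\sigma(x)\coloneqq(2\pi\sigma^2)^{-m/2}\int_Me^{-d(x,y)^2/2\sigma^2}\,\omega(dy)&\sim\sum_{k\geq0}a_k(x)\,\sigma^{2k},\label{eq:gauss}
\end{align}
where $v_m$ is the volume of the Euclidean unit ball.
In the Riemannian setting $a_0=1$ and $a_1=-S/6$, with $S$ the scalar curvature.
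Since $G_M(r,r')=\int\mu_M(B(x,r))\,\mu_M(B(x,r'))\,d\mu_M(x)$, the leading term of $G_M$ gives the dimension and the volume, and its Taylor series then gives the Gram matrix
\begin{equation}\label{eq:gram}
\int_Ma_ia_j\,d\vol,\qquad i,j\geq0.
\end{equation}
In the same way, knowing the Taylor series of $H_M$ is equivalent to knowing $m$ and the numbers $I_k\coloneqq\int_Ma_k\,d\vol$ for $k\geq0$.

In a chart, an \emph{expression of weight $p$} is a finite sum of terms $c(\bg)\,\partial^{\alpha_1}\bg\cdots\partial^{\alpha_q}\bg$, where $c$ is a smooth function, each factor stands for a component, $|\alpha_l|\geq1$ and $\sum_l|\alpha_l|=p$.
By the geodesic equation, the Taylor coefficients of $\exp_x$ of degree $j\geq1$ have weight $j-1$.
Hence $a_k$ is an expression of weight $2k$, the same one in every chart.

\subsection{Curvature invariants}

An \emph{invariant of weight $2k$} is a linear combination of complete contractions of tensors $\nabla^{i_1}\Rm\otimes\dots\otimes\nabla^{i_q}\Rm$ with $\sum_l(i_l+2)=2k$.
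The number $q$ is the \emph{degree} of the contraction.
In the Riemannian setting $a_k$ is such an invariant \cite{Gra73,GV79}.
We write $\Delta\coloneqq\tr\nabla^2$ and
\[
E_k\coloneqq\int|\nabla^{k-2}\Rm|^2\,d\vol,\qquad E_k^S\coloneqq\int|\nabla^{k-2}S|^2\,d\vol.
\]

\begin{lemma}[cf.\ \cite{Gil88}]\label{lem:normal}
Every invariant $P$ of weight $2k\geq6$ can be written as
\[
P=c_0\Delta^{k-1}S+c_1|\nabla^{k-2}\Rm|^2+c_2|\nabla^{k-2}S|^2+\Div V+P_3.
\]
Here the $c_i$ are constants, the vector field $V$ is a combination of contractions with two curvature factors and $2k-5$ derivatives, and $P_3$ is an invariant whose terms have degree at least three, hence at most $2k-6$ derivatives.
\end{lemma}
\begin{proof}
Covariant derivatives commute modulo terms of higher degree.
In degree two they can also be moved between the factors modulo terms $\Div V$.
So whenever a derivative index is contracted with a curvature index in a term of degree one or two, the contracted Bianchi identities let us replace $\Rm$ by $\Ric$, or $\Ric$ by $S$.
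This process ends with all derivative indices contracted among themselves.
In degree one it leaves a multiple of $\Delta^{k-1}S$.
In degree two, using the first Bianchi identity, it leaves a combination of the $|\nabla^{k-2}T|^2$ with $T=\Rm,\Ric,S$.
Modulo the same errors, the second Bianchi identity gives
\[
|\nabla^{k-2}\Rm|^2\equiv2|\nabla^{k-3}\Div\Rm|^2\equiv4|\nabla^{k-2}\Ric|^2-|\nabla^{k-2}S|^2,
\]
which eliminates $\Ric$.
\end{proof}

\begin{lemma}\label{lem:interpolation}
Let $T$ be a finite family of tensor fields with $\sup|T|\leq R$ on a Riemannian $m$-manifold of volume at most $R$.
Let $Q$ be a complete contraction of a product of covariant derivatives of members of $T$, with fewer than $2s$ derivatives in total.
For every $\eta>0$,
\[
\Bigl|\int Q\,d\vol\Bigr|\leq\eta\|\nabla^sT\|_2^2+C,
\]
where $C$ depends only on $m,s,R,\eta$ and the form of $Q$.
\end{lemma}
\begin{proof}
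After integration by parts, no factor carries more than $s$ derivatives.
Hamilton's interpolation inequality \cite[Cor.~12.6]{Ham82} states that
\[
\|\nabla^iT\|_{2s/i}\leq C\|T\|_\infty^{1-i/s}\|\nabla^sT\|_2^{i/s}\qquad(0\leq i\leq s),
\]
with a constant independent of the metric.
By H\"older's inequality, each term is then at most $C\|\nabla^sT\|_2^\gamma$ with $\gamma<2$.
Young's inequality gives the claim.
\end{proof}

\section{Spanning spaces}\label{sec:spanning}

In this section we give a condition under which $\mu_4$ controls all curvature measures of an mm-space.
For a bounded continuous function $\phi$ on $[0,\infty)$, put
\[
h_\phi(x)\coloneqq\int_X\phi(d_X(x,y))\,d\mu_X(y).
\]
These functions form a linear space, $h_1=1$, and $|h_\phi|\leq\|\phi\|_\infty$ on every mm-space.

\begin{defn}
An mm-space $X$ is \emph{spanning} if the functions $h_\phi$ are dense in $L^2(\mu_X)$.
\end{defn}

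For a finite space this says that the distance distributions seen from the points of the support are linearly independent.

\begin{theorem}\label{thm:criterion}
Let $X$ be spanning, and let $Y_i$ be any mm-spaces.
Suppose that the laws of $(d_{12},d_{13},d_{14})$ and of $(d_{12},d_{23},d_{34})$ on $Y_i$ converge weakly to those on $X$.
Then $\mu_{n,Y_i}\to\mu_{n,X}$ weakly for all $n$.
In particular, $\mu_{4,Y}=\mu_{4,X}$ implies that $Y$ is isomorphic to $X$.
\end{theorem}
\begin{proof}
A formula built from the distance, the $h_\phi$ and integration can be evaluated on every mm-space.
Call a real-valued formula \emph{convergent} if its values on $Y_i$ tend to its value on $X$.
By hypothesis, the integrals
\begin{equation}\label{eq:known}
\int h_\phi h_\chi h_\psi\qquad\text{and}\qquad\iint h_\phi(x)\,\psi(d(x,y))\,h_\chi(y)
\end{equation}
are convergent.
A \emph{product kernel} is a finite sum $K(x,y)=\sum_lh_{\phi_l}(x)h_{\chi_l}(y)$.
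Call a kernel $A$ \emph{approximable} if for every $\delta>0$ there is a product kernel $K$ such that $\|A-K\|_2<\delta$ on $X^2$ and on $Y_i^2$ for all large $i$.

If $\|A\|_2^2$ and all $\langle A,K\rangle$ are convergent, then $A$ is approximable.
Indeed, since $X$ is spanning, we can choose $K$ with $\|A-K\|_2<\delta$ on $X^2$.
The quantity $\|K\|_2^2$ is convergent by \eqref{eq:known}, hence so is $\|A-K\|_2^2$.

\emph{Step 1.} The kernel $\psi(d(x,y))$ is approximable, by this observation and \eqref{eq:known}.

\emph{Step 2.} The kernel $A(x,y)\coloneqq h_\phi(x)\psi(d(x,y))$ is approximable.
First, $\|A\|_2^2=\int h_\phi^2h_{\psi^2}$ is convergent.
Second, in $\langle A,K\rangle$ we may replace $\psi(d)$ by a product kernel with an arbitrarily small error, by Step~1.
The result is a polynomial in integrals of the first kind in \eqref{eq:known}.
So $\langle A,K\rangle$ is convergent.

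\emph{Step 3.} All integrals $\int h_{\phi_1}\cdots h_{\phi_q}$ are convergent.
Integrating the approximation from Step~2 over $y$ gives
\[
\Bigl\|h_\phi h_\psi-\sum_l\Bigl(\int h_{\chi_l}\Bigr)h_{\phi_l}\Bigr\|_2<\delta
\]
on $X$ and on $Y_i$ for large $i$.
The coefficients $\int h_{\chi_l}$ are convergent.
So the function $\zeta\coloneqq\sum_l(\int_Xh_{\chi_l})\phi_l$ satisfies $\|h_\phi h_\psi-h_\zeta\|_2<2\delta$ on $X$ and on $Y_i$ for large $i$.
Thus two factors can be replaced by one with an arbitrarily small error, and the claim follows by induction on $q$.

\emph{Step 4.} Consider
\[
\int\prod_{\{u,v\}\in\Gamma}\psi_{uv}(d(x_u,x_v))\prod_{v=1}^nf_v(x_v)\,d\mu^{\otimes n},
\]
where $\Gamma$ is a set of pairs in $\{1,\dots,n\}$, the $\psi_{uv}$ are bounded and continuous, and each $f_v$ is a product of functions $h_\phi$.
This is convergent for $\Gamma=\emptyset$ by Step~3.
In general, replace one factor $\psi_{uv}(d)$ by a product kernel as in Step~1.
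The error is at most $\delta$ times a uniform bound for the other factors, so convergence follows by induction on $|\Gamma|$.
Taking $f_v=1$ and trigonometric $\psi_{uv}$ shows that the characteristic functions of $\mu_{n,Y_i}$ converge to that of $\mu_{n,X}$.

The last assertion follows by taking $Y_i=Y$ and applying the Gromov--Vershik theorem.
\end{proof}

\begin{example}
Theorem~\ref{thm:criterion} fails for $\mu_3$.
Take six points $a,a',b,b',z,z'$ with the uniform measure.
In $X$ let $d(a,b)=d(a',b')=1$ and $d(a,b')=d(a',b)=2$, and in $Y$ exchange these two values.
The other distances are the same in both spaces and lie in $(1,2)$.
They satisfy $d(z,b)=d(z,b')$ and $d(z',a)=d(z',a')$, and are otherwise distinct.

Each side $\{p,q\}$ of the triangles $aa'z$ and $bb'z'$ has a length that occurs only once, so $\mathbf 1_p+\mathbf 1_q$ is of the form $h_\phi$.
Hence $X$ is spanning.
An isometry $X\to Y$ would preserve these six sides and so be the identity, which is not an isometry.
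Nevertheless $\mu_{3,X}=\mu_{3,Y}$.
To match the triples, exchange $b$ and $b'$ if the triple omits $z'$, exchange $a$ and $a'$ if it contains $z'$ but omits $z$, and do nothing otherwise.
\end{example}

\section{Volume coefficients of oscillating metrics}\label{sec:waves}

We first compute $a_k$ to second order for plane waves in Euclidean space, and then transplant these waves into an arbitrary manifold.
A bar denotes the mean over the periodic variable.

\subsection{Plane waves}

A \emph{polarization} is a pair $(B,\kappa)$ of a symmetric $(m-1)\times(m-1)$ matrix and a real number.
Put $\tau\coloneqq\tr B$ and $\beta\coloneqq\tr B^2$.
On $\R\times\R^{m-1}$ with coordinates $(t,v)$, let
\[
g_\epsilon\coloneqq dt^2+\langle e^{\epsilon B\cos t}dv,dv\rangle,\qquad\omega_\epsilon\coloneqq e^{\epsilon\kappa\cos t}\,dt\,dv.
\]
The Riemannian setting is the case $\kappa=\tau/2$.
For $k\geq1$, put $D_k\coloneqq(-1)^{k+1}(2k-3)!!/(2k+2)!$, where $(-1)!!=1$.

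\begin{lemma}\label{lem:plane}
For $k\geq1$ we have $a_k=\epsilon\ell_k\cos t+O(\epsilon^2)$ and $\bar a_k=\epsilon^2q_k+O(\epsilon^3)$, where
\begin{align*}
\ell_k&=(2k-1)(k+1)D_k\bigl(\tau-(4k+2)\kappa\bigr),\\
q_k&=\tfrac14D_k\bigl(2k\beta-(k-1)\tau^2+2(2k-1)(k+1)\kappa\tau\bigr).
\end{align*}
\end{lemma}
\begin{proof}
The squared distance from $(t,0)$ to a nearby point $(t+y,v)$ is the least energy of a path parametrized by $r\in[0,1]$.
If the first coordinate of the path is $\gamma(r)$, then minimizing over the other coordinates gives the energy
\[
\int_0^1\dot\gamma^2\,dr+\Bigl\langle\Bigl(\int_0^1e^{-\epsilon B\cos\gamma}\,dr\Bigr)^{-1}v,v\Bigr\rangle.
\]
The minimizer depends smoothly on $\epsilon$, so $\gamma=t+ry+\epsilon\chi(r)+O(\epsilon^2)$ with $\chi(0)=\chi(1)=0$.
Put $c(r)\coloneqq\cos(t+ry)$ and $A_j\coloneqq\int_0^1c^j\,dr$.
After an integration by parts, the coefficient of $\epsilon^2$ in the energy is
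\[
\bigl(A_1^2-\tfrac12A_2\bigr)|Bv|^2+\int_0^1\Bigl(\dot\chi^2-\langle Bv,v\rangle\frac{c-A_1}{y}\dot\chi\Bigr)dr.
\]
Minimizing over $\chi$ by completing the square, we find $d^2=y^2+|v|^2+\epsilon\delta_1+\epsilon^2\delta_2+O(\epsilon^3)$ with
\[
\delta_1=A_1\langle Bv,v\rangle,\qquad
\delta_2=\bigl(A_1^2-\tfrac12A_2\bigr)|Bv|^2-\frac{A_2-A_1^2}{4y^2}\langle Bv,v\rangle^2.
\]

Insert a cutoff near the base point in \eqref{eq:gauss} and rescale $(y,v)$ by $\sigma$.
The integral is then smooth in $(\epsilon,\sigma)$ up to $\sigma=0$, so we may expand in $\epsilon$ first.
To second order in $\epsilon$, and up to $O(\sigma^\infty)$, it equals
\[
\bbE\exp\Bigl(\epsilon\kappa\cos(t+y)-\frac{\epsilon\delta_1+\epsilon^2\delta_2}{2\sigma^2}\Bigr),
\]
where $(y,v)$ is a centred Gaussian vector with covariance $\sigma^2I$.
We have $\bbE\langle Bv,v\rangle=\sigma^2\tau$, $\bbE|Bv|^2=\sigma^2\beta$ and $\bbE\langle Bv,v\rangle^2=\sigma^4(2\beta+\tau^2)$.
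So the coefficient of $\epsilon$ is
\[
\cos t\cdot\bbE\Bigl[\kappa\cos y-\frac\tau2\frac{\sin y}y\Bigr].
\]
The means over $t$ of $A_1^2$, $A_2$ and $A_1\cos(t+y)$ are $f\coloneqq(1-\cos y)/y^2$, $\frac12$ and $\sin y/(2y)$.
So the mean of the coefficient of $\epsilon^2$ is
\[
\frac\beta8+\frac{\kappa^2}4+\bbE\Bigl[-\frac\beta2f+\frac{2\beta+\tau^2}8\Bigl(f+\sigma^2\frac{1/2-f}{y^2}\Bigr)-\frac{\kappa\tau}4\frac{\sin y}y\Bigr].
\]
Since $\bbE y^{2k}=(2k-1)!!\,\sigma^{2k}$, the coefficients of $\sigma^{2k}$ in the expectations of $\sigma^2(\frac12-f)/y^2$, $f$, $\sin y/y$ and $\cos y$ are $D_k$ times
\[
1,\qquad-(2k-1),\qquad-2(2k-1)(k+1),\qquad-2(2k-1)(k+1)(2k+1),
\]
respectively.
Substituting these gives both formulas.
\end{proof}

We use three polarizations.
\[
\begin{array}{llll}
\text{\emph{traceless} }(m\geq3)\colon&B=\operatorname{diag}(1,-1,0,\dots,0),&\kappa=0,&\ell_k=0,\ \ q_k=kD_k;\\[3pt]
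\text{\emph{balanced}}\colon&B=\operatorname{diag}(1,0,\dots,0),&\kappa=\frac1{4k+2},&\ell_k=0,\ \ q_k=\frac{k(k+1)}{2k+1}D_k;\\[3pt]
\text{\emph{scalar}}\colon&B=I,&\kappa=\tau/2,&\ell_k\neq0.
\end{array}
\]
In the first two cases $q_k$ has the sign $(-1)^{k+1}$.
The balanced polarization is available only in the weighted setting.

\begin{remark}
For $k=2$ and $\kappa=\tau/2$, Lemma~\ref{lem:plane} can be checked against Gray's formula $360a_2=-3|\Rm|^2+8|\Ric|^2+5S^2-18\Delta S$ \cite{Gra73}.
Both give $\ell_2=\tau/20$, and both give $q_2=-\beta/720$ when $\tau=0$.
\end{remark}

\subsection{Waves on a manifold}

Fix a chart $U$ with coordinates $x^1,\dots,x^m$ and an integer $L\geq1$.
Let $u=\sum_jz^ju_j(x,\theta)$ be a polynomial in $z$ whose coefficients are smooth perturbations of $\bg$, compactly supported in $x\in U$, and $2\pi$-periodic with mean zero in $\theta$.
For large $\lambda$ put
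\begin{equation}\label{eq:ansatz}
\bg_\lambda(x)\coloneqq\bg(x)+\lambda^{-L}u(\lambda^{-1},x,\lambda x^1).
\end{equation}
Then $\bg_\lambda\to\bg$ in $C^{L-1}$ as $\lambda\to\infty$.

\begin{lemma}\label{lem:twoscale}
Let $P$ be an expression of weight $p$.
Then
\[
P(\bg_\lambda)=P(\bg)+\lambda^{p-L}\,\Phi(\lambda^{-1},x,\lambda x^1),
\]
where $\Phi(z,x,\theta)$ is smooth near $z=0$, is periodic in $\theta$, and vanishes for $x$ outside the support of $u$.
Its Taylor coefficients $\Phi_j$ in $z$ have the following properties.
\begin{enumerate}
\item There is a linear functional $\Lambda(x)$, smooth in $x$ and independent of $u$, such that $\Phi_j-\Lambda\,\partial_\theta^pu_j$ depends only on $u_0,\dots,u_{j-1}$ and vanishes for $j=0$.
\item $\bar\Phi_j=0$ for $j<L$.
\item Fix $x$, and evaluate $P$ on the plane wave $y\mapsto\bg(x)+\epsilon u_0(x,y^1)$ on $\R^m$.
The coefficient of $\epsilon$ is $\Phi_0(x,y^1)$, and the mean of the coefficient of $\epsilon^2$ is $\bar\Phi_L(x)$.
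\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tilde P(z,\epsilon)$ be obtained by evaluating $P$ on $\bg+\epsilon u$ with each $\partial_i$ replaced by $z\partial_i+\delta_{1i}\partial_\theta$.
It is smooth in $(z,\epsilon,x,\theta)$.
For $z=\lambda^{-1}$ and $\theta=\lambda x^1$ we have $P(\bg_\lambda)=\lambda^p\tilde P(z,z^L)$ and $P(\bg)=\lambda^p\tilde P(z,0)$.
So we may take
\[
\Phi=z^{-L}\bigl(\tilde P(z,z^L)-\tilde P(z,0)\bigr)=\partial_\epsilon\tilde P(z,0)+\tfrac12z^L\partial_\epsilon^2\tilde P(z,0)+O(z^{2L}).
\]
The first term on the right is a linear differential operator applied to $u$, with coefficients independent of $\theta$.
It therefore has mean zero, and at $z=0$ the operator has the form $\Lambda(x)\partial_\theta^p$.
The other terms carry a factor $z^L$.
This gives \textit{(i)} and \textit{(ii)}.
Finally, $\tilde P(0,\epsilon)$ is the value of $P$ on the plane wave, which gives \textit{(iii)}.
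\end{proof}

Complete $dx^1/|dx^1|$ to a smooth orthonormal coframe by forms $\vartheta^1,\dots,\vartheta^{m-1}$.
A polarization then defines the perturbation $e\coloneqq(\sum B_{ij}\vartheta^i\otimes\vartheta^j,\kappa\omega)$ on $U$.
In the Riemannian setting we keep only its first component.
For $P=a_k$ and $u_0=b(x)\,e\cos\theta$, Lemmas~\ref{lem:plane} and~\ref{lem:twoscale} give
\begin{equation}\label{eq:frozen}
\Phi_0=\rho_k\ell_k\,b\cos\theta,\qquad\bar\Phi_L=\rho_kq_k\,b^2,\qquad\text{where }\rho_k\coloneqq|dx^1|^{2k}\,\frac{\omega}{\vol_g}>0.
\end{equation}
Indeed, in linear coordinates adapted to the coframe at $x$, the plane wave has frequency $|dx^1|$, and $a_k$ has weight $2k$ and is linear in $\omega$.
Replacing the exponentials in $(g_\epsilon,\omega_\epsilon)$ by their linearizations changes the coefficient of $\epsilon^2$ only by a derivative of a periodic function, which has mean zero.

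\begin{prop}\label{prop:waves}
Let $\bg$ be given and let $b\in C_c^\infty(U)$.
\begin{enumerate}
\item Let $k\geq4$.
Assume $m\geq3$ in the Riemannian setting, or $m\geq2$ in the weighted setting.
There are $\bg_\lambda\to\bg$ in $C^{k-2}$ such that
\[
(-1)^{k+1}\lambda^{-2}a_k(\bg_\lambda)\to b^2\quad\text{in }C^1.
\]
In the Riemannian setting, $E_k(g_\lambda)=O(\lambda^2)$ and $E_k^S(g_\lambda)=O(1)$.
\item Let $j\geq2$ and $m\geq2$, in the Riemannian setting.
There are $g_\lambda\to g$ in $C^{2j-2}$ such that $E_{2j+1}(g_\lambda)=O(\lambda^4)$ and, uniformly,
\[
\lambda^{-1}a_j(g_\lambda)-b\cos(\lambda x^1)\to0,\qquad\lambda^{-2}da_j(g_\lambda)+b\sin(\lambda x^1)\,dx^1\to0.
\]
\end{enumerate}
\end{prop}
\begin{proof}
\textit{(i)} Let $e$ be traceless in the Riemannian setting and balanced in the weighted setting, and let $e'$ be scalar.
Take $P=a_k$, $L=k-1$ and $u_0\coloneqq(\rho_k|q_k|)^{-1/2}b\,e\cos\theta$.
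By \eqref{eq:frozen}, $\Phi_0=0$ and $\bar\Phi_{k-1}=(-1)^{k+1}b^2$, and the function $\Lambda e'$ vanishes nowhere.

The operator $\partial_\theta^{2k}$ is invertible on periodic functions of mean zero.
By Lemma~\ref{lem:twoscale}\textit{(i)}, we can therefore choose $u_j=f_j(x,\theta)e'$ successively for $j=1,\dots,k$, supported in the support of $b$, so that $\Phi_j$ is independent of $\theta$.
Then $\Phi_j=0$ for $j<k-1$ by Lemma~\ref{lem:twoscale}\textit{(ii)}.
Hence
\[
\lambda^{-2}a_k(\bg_\lambda)=(-1)^{k+1}b^2+\lambda^{-1}\Phi_k(x)+\lambda^{-2}\,\Xi(\lambda^{-1},x,\lambda x^1)+\lambda^{-2}a_k(\bg)
\]
with $\Xi$ smooth and periodic in $\theta$.
The last three terms are $O(\lambda^{-1})$ in $C^1$.

The components of $\nabla^{k-2}\Rm$ and $\nabla^{k-2}S$ have weight $k$, so by Lemma~\ref{lem:twoscale} each has the form $\lambda\Phi_0+O(1)$ for its own $\Phi_0$.
For $\nabla^{k-2}S$, this $\Phi_0$ is a multiple of a $\theta$-derivative of the leading coefficient for $S=-6a_1$.
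That coefficient is zero, because $\ell_1=0$ for the traceless polarization.

\textit{(ii)} Take $L=2j-1$ and $u=u_0\coloneqq(\rho_j\ell_j)^{-1}b\,e'\cos\theta$.
Apply Lemma~\ref{lem:twoscale} and \eqref{eq:frozen} to $a_j$, and Lemma~\ref{lem:twoscale} to the components of $\nabla^{2j-1}\Rm$.
\end{proof}

\section{Reconstruction from quadruples}\label{sec:four}

We now show that generic manifolds are spanning, and deduce Theorem~\ref{main:four} and Corollary~\ref{main:sampling}.

Cover $M$ by finitely many charts.
Together with each chart, include linear changes of it in which any given $x^i$ or $x^i+x^j$ is the first coordinate.
In each of these charts choose a countable dense subset of $C_c^\infty(U)$.
Let $\cB$ be the resulting countable family, in which each function $b$ comes with its coordinate $x^1$.
A partition of unity of the form $\sum\chi_i^2=1$ and the identity $4f\chi=(f+\chi)^2-(f-\chi)^2$ show the following.
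\begin{itemize}
\item The functions $b^2$, $b\in\cB$, span a dense subspace of $C^1(M)$.
\item Their finite sums are dense in the cone of non-negative functions in $L^2(M)$.
\item The tensors $b^2\,dx^1\otimes dx^1$ span a dense subspace of the continuous symmetric $2$-tensors.
\end{itemize}
All $C^r$ norms refer to a fixed background metric.

\begin{theorem}\label{thm:dense}
In both cases of Theorem~\ref{main:four}, the volume coefficients span a dense subspace of $C^1$, and $X$ is spanning.
\end{theorem}
\begin{proof}
For $b\in\cB$ and an integer $R\geq1$, consider the set of $\bg$ for which some multiple of some $a_k(\bg)$ is at distance less than $1/R$ from $b^2$ in $C^1$.
This set is open.
It is dense in the $C^\infty$ topology by Proposition~\ref{prop:waves}\textit{(i)}, since $k$ may be arbitrarily large.
The first claim holds on the intersection of these sets.
Each $Z_\sigma$ is of the form $h_\phi$, so by \eqref{eq:gauss} and induction on $k$, each $a_k$ is a uniform limit of functions $h_\phi$.
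This gives the second claim.
\end{proof}

Theorem~\ref{main:four} follows from Theorems~\ref{thm:criterion} and~\ref{thm:dense}.

\begin{proof}[Proof of Corollary~\ref{main:sampling}]
Approximating $\mu_X$ by finitely supported measures shows that $\mu_{4,X}$ is a $\W_1$-limit of curvature measures of finite spaces.
Hence
\[
\W_1(\mu_{4,\hat X_N},\mu_{4,X})\leq2\W_1(\hat\mu_{4,N},\mu_{4,X})+1/N,
\]
which tends to zero almost surely.
On this event, every $\mu_{n,\hat X_N}$ converges weakly to $\mu_{n,X}$ by Theorem~\ref{main:four}.
The first moment $\bbE\sum_{i,j}d_{ij}$ depends only on the mean distance, so it converges as well.
The convergence therefore holds in $\W_1$ \cite[Thm.~6.9]{Vil09}, and it is preserved by Lipschitz maps.
\end{proof}

Surfaces have no traceless waves.
For their area measure, squares of scalar waves give a substitute at the cost of two more points.

\begin{prop}
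A surface $M$ with a generic Riemannian metric is determined by $\mu_6$ among all mm-spaces.
\end{prop}
\begin{proof}
By Proposition~\ref{prop:waves}\textit{(ii)}, a generic metric admits, for all $b\in\cB$ and $R\geq1$, some $j$ and $\lambda>R$ with $\|\lambda^{-1}a_j-b\cos(\lambda x^1)\|_{C^0}<1/R$.
By the Riemann--Lebesgue lemma, $b^2/2$ is then a weak limit in $L^2$ of functions $h_\phi^2$.
Closed convex sets are weakly closed, so finite sums of functions $h_\phi^2$ are dense in the non-negative cone of $L^2(\mu_M)$.

Suppose that $\mu_{6,Y}=\mu_{6,M}$.
Inner products of functions $h_\phi h_\chi$ involve five points.
So sending $h_\phi h_\chi$ on $M$ to $h_\phi h_\chi$ on $Y$ defines a positive linear isometry $L^2(\mu_M)\to L^2(\mu_Y)$ that fixes $1$.
By Lemma~\ref{lem:markov}, all integrals $\int h_{\phi_1}\cdots h_{\phi_q}$ agree on $M$ and $Y$.
This replaces Steps~2 and~3 in the proof of Theorem~\ref{thm:criterion}.
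Step~1 holds with product kernels built from the functions $h_\phi h_\chi$, which requires six points, and Step~4 is unchanged.
\end{proof}

\section{Reconstruction from triangles}\label{sec:three}

In this section $m\geq3$, and we prove Theorem~\ref{main:three}.
We first derive two inequalities for any pair of manifolds with the same Gram matrix \eqref{eq:gram}.
Roughly, they say that if $M$ carries a traceless wave, then $M'$ carries a wave of the same energy, which is again traceless and hence contributes to $a_k$ with the same sign.
Their constants are independent of the frequency, so we can build them into the definition of the generic set.

\subsection{Manifolds with the same Gram matrix}

\begin{lemma}\label{lem:signs}
For $P=a_k$ with $k\geq3$, the constants in Lemma~\ref{lem:normal} satisfy $c_0\neq0$ and $(-1)^{k+1}c_1>0$.
\end{lemma}
\begin{proof}
On a plane wave, terms of degree $q$ are $O(\epsilon^q)$.
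The scalar wave has $\ell_k\neq0$, so $c_0\neq0$.
The traceless wave descends to the torus $(\R/2\pi\mathbb Z)^m$, has the standard volume form, and has $S=O(\epsilon^2)$ in every $C^r$ norm.
Integrating over the torus gives $(2\pi)^mkD_k\epsilon^2=c_1E_k+O(\epsilon^3)$.
Since $E_k\geq0$, the constant $c_1$ is non-zero and has the sign of $D_k$.
\end{proof}

Call a function $w\geq0$ on a Riemannian manifold \emph{$R$-admissible} if it is a linear combination of eigenfunctions of $-\Delta$ with eigenvalues at most $R$, and $|w|+|\nabla w|\leq R$.
Every smooth positive function is a uniform limit of functions that are each admissible for some $R$.

\begin{prop}\label{prop:compare}
Let $k\geq4$, $R\geq1$ and $\eta>0$.
Let $M,M'$ be Riemannian $m$-manifolds with the same Gram matrix \eqref{eq:gram}, both with volume at most $R$ and $|\Rm|\leq R$.
\begin{enumerate}
\item For every invariant $P$ of weight $2k$,
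\[
\Bigl|\int_MP-\int_{M'}P\Bigr|\leq\eta E_k(M)+C_1(P,R,\eta).
\]
\item For every $R$-admissible function $w$ on $M'$,
\[
(-1)^{k+1}\int_{M'}w\,a_k\geq-\eta E_k(M)-C_2(k,R,\eta)\bigl(1+E_k^S(M)\bigr).
\]
\end{enumerate}
The constants depend only on $m$ and the indicated arguments.
\end{prop}
\begin{proof}
Put $s\coloneqq k-2$.
Below, $\eta'>0$ is a small number and $C$ may depend on it.

\textit{(i)} We compute integrals modulo integrals of terms of degree at least three.
By Lemma~\ref{lem:normal}, $\int P$ is a linear combination of $E_k$ and $E_k^S$.
By Lemma~\ref{lem:signs}, $E_k$ occurs with non-zero coefficient in $\int a_0a_k$, while $\int a_1a_{k-1}$ is a non-zero multiple of $\int S\Delta^{k-2}S$, and hence of $E_k^S$.
So there are universal constants $\alpha,\alpha'$ and an invariant $P_3$ with terms of degree at least three such that
\[
\int P=\alpha\int a_0a_k+\alpha'\int a_1a_{k-1}+\int P_3.
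\]
The first two terms on the right agree on $M$ and $M'$.
Lemma~\ref{lem:interpolation} with $T=\Rm$ gives
\[
\Bigl|\int_MP-\int_{M'}P\Bigr|\leq\eta'\bigl(E_k(M)+E_k(M')\bigr)+C.
\]
The choice $P=|\nabla^s\Rm|^2$ and $\eta'=1/3$ yields $E_k(M')\leq2E_k(M)+C$.
The claim now follows with $\eta'=\eta/3$.

\textit{(ii)} We work on $M'$ with the family $T\coloneqq(\Rm,w,\nabla w)$.
Admissibility gives $\|\Delta^lw\|_2\leq R^{l+2}$ for all $l$.
Let $l\in\{s,s+1\}$.
Integrating by parts and commuting derivatives, as in Bochner's formula, we can write
\[
\int|\nabla^lw|^2-\int w(-\Delta)^lw
\]
as a sum of integrals of contractions of covariant derivatives of $\Rm$ and $\nabla w$.
Each has two factors coming from $\nabla w$ and at least one curvature factor, so these tensors carry at most $2l-4<2s$ derivatives in total.
Lemma~\ref{lem:interpolation} gives $\|\nabla^sT\|_2^2\leq E_k(M')+\frac12\|\nabla^sT\|_2^2+C$, and therefore
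\[
\|\nabla^sT\|_2^2\leq4E_k(M)+C.
\]
By Lemma~\ref{lem:normal},
\[
\int w\,a_k=c_0\int S\Delta^{k-1}w+c_1\int w|\nabla^s\Rm|^2+c_2\int w|\nabla^sS|^2-\int\langle\nabla w,V\rangle+\int wP_3.
\]
The first term is bounded by a constant.
The second is non-negative after multiplication by $(-1)^{k+1}$, by Lemma~\ref{lem:signs}.
The third is at most $|c_2|R\,E_k^S(M')$ in absolute value, and $E_k^S(M')\leq E_k^S(M)+\eta'E_k(M)+C$ by \textit{(i)}.
In the last two terms the members of $T$ carry at most $2k-5<2s$ derivatives, so these terms are bounded by $\eta'\|\nabla^sT\|_2^2+C$.
Choosing $\eta'$ small enough proves the claim.
\end{proof}

\subsection{The generic set}

Let $b\in\cB$ and let $R\geq1$ be an integer.
Define $\cO(b,R)$ as the set of metrics $g$ on $M$ for which there are $k\geq4$ and $\lambda,\eta>0$ with
\begin{equation}\label{eq:O}
\bigl\|(-1)^{k+1}\lambda^{-2}a_k-b^2\bigr\|_{C^1}<\frac1R,\qquad\eta E_k+C_2(k,R,\eta)(1+E_k^S)<\frac{\lambda^2}R.
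\end{equation}
Define $\cO'(b,R)$ as the set of metrics for which there are $j\geq2$, $\lambda>R$ and $\eta>0$ with
\begin{equation}\label{eq:Oprime}
\bigl\|\lambda^{-2}da_j+b\sin(\lambda x^1)\,dx^1\bigr\|_{C^0}<\frac1R,\qquad\eta E_{2j+1}+C_1(|\nabla a_j|^2,R,\eta)<\frac{\lambda^4}R.
\end{equation}
Note that $|\nabla a_j|^2$ is an invariant of weight $2(2j+1)$.

\begin{lemma}\label{lem:open}
The sets $\cO(b,R)$ and $\cO'(b,R)$ are open and dense.
\end{lemma}
\begin{proof}
For fixed parameters the conditions are open, so both sets are unions of open sets.
Given $g$ and $r\geq2$, take $k=r+2$ and the metrics $g_\lambda\to g$ in $C^r$ from Proposition~\ref{prop:waves}\textit{(i)}.
Since $E_k(g_\lambda)=O(\lambda^2)$, we can fix $\eta$ so that $\eta E_k(g_\lambda)<\lambda^2/(2R)$ for all large $\lambda$.
Since $E_k^S(g_\lambda)$ is bounded, \eqref{eq:O} then holds for all large $\lambda$.
The same argument with Proposition~\ref{prop:waves}\textit{(ii)} applies to \eqref{eq:Oprime}.
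\end{proof}

Together with Lemma~\ref{lem:open} and the discussion of \eqref{eq:gram}, the following result proves Theorem~\ref{main:three}.

\begin{theorem}
Suppose that $g$ lies in all the sets $\cO(b,R)$ and $\cO'(b,R)$.
Then every Riemannian $m$-manifold $(M',g')$ with the same Gram matrix \eqref{eq:gram} is isometric to $(M,g)$.
\end{theorem}
\begin{proof}
Write $a_k'$ and $\vol'$ for the volume coefficients and the volume measure of $M'$.
The total volumes agree, since $a_0=1$.
By \eqref{eq:O}, the $a_k$ span a dense subspace of $C^1(M)$.
Hence $Ja_k\coloneqq a_k'$ defines a linear isometry $J\colon L^2(M)\to L^2(M')$ with $J1=1$.
Both manifolds satisfy the bounds in Proposition~\ref{prop:compare} for all large $R$.

\emph{Step 1: $J$ is positive.}
Fix $b\in\cB$ and an admissible function $w$ on $M'$.
For each large $R$, choose $k,\lambda,\eta$ as in \eqref{eq:O} and put $f_R\coloneqq(-1)^{k+1}\lambda^{-2}a_k$.
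Then $f_R\to b^2$, and Proposition~\ref{prop:compare}\textit{(ii)} gives $\int_{M'}w\,Jf_R\geq-1/R$.
Therefore $\int_{M'}w\,J(b^2)\geq0$.
Since $w$ was arbitrary, $J(b^2)\geq0$.
Finite sums of the $b^2$ are dense in the non-negative cone, so $J$ is positive.

\emph{Step 2: $J$ is induced by a smooth map.}
By Lemma~\ref{lem:markov}, $J$ is multiplicative and does not increase supremum norms.
Since the $a_k$ span a dense subspace of $C(M)$ and the $a_k'$ are continuous, $J$ restricts to a unital algebra homomorphism $C(M)\to C(M')$.
So there is a continuous map $\pi\colon M'\to M$ with $Jf=f\circ\pi$ for $f\in C(M)$.
As $J$ preserves integrals, $\pi_\#\vol'=\vol$.
By density in $C^1$, every point of $M$ has local coordinates that are finite linear combinations of the $a_k$.
Their compositions with $\pi$ are the same combinations of the $a_k'$, so $\pi$ is smooth.

\emph{Step 3: the energy of $\pi$.}
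Fix $b\in\cB$ and put $\xi\coloneqq b\,dx^1$.
For each large $R$, choose $j$, $\lambda=\lambda_R>R$ and $\eta$ as in \eqref{eq:Oprime}.
Since $da_j'=\pi^*da_j$, Proposition~\ref{prop:compare}\textit{(i)} gives
\[
\Bigl|\int_M|\lambda^{-2}da_j|^2\,d\vol-\int_{M'}|\pi^*(\lambda^{-2}da_j)|^2\,d\vol'\Bigr|<\frac1R.
\]
The differential of $\pi$ is bounded, so replacing $\lambda^{-2}da_j$ by $-\sin(\lambda x^1)\xi$ changes both integrals by $O(1/R)$.
Thus
\[
\int_M\sin^2(\lambda_Rx^1)\,d\varrho\to0,\qquad\text{where }\varrho\coloneqq|\xi|^2\vol-\pi_\#\bigl(|\pi^*\xi|^2\vol'\bigr).
\]
The signed measure $\varrho$ is supported in the support of $b$, and it has a bounded density because $\pi_\#\vol'=\vol$.
By the Riemann--Lebesgue lemma the limit is $\varrho(M)/2$, so $\varrho(M)=0$.
This says that
\[
\int_{M'}\tr_{g'}(\pi^*A)\,d\vol'=\int_M\tr_gA\,d\vol
\]
for $A=\xi\otimes\xi$.
By linearity and density, the identity holds for all continuous symmetric $2$-tensors $A$.
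The choice $A=g$ gives
\begin{equation}\label{eq:energy}
\int_{M'}|d\pi|^2\,d\vol'=m\,\vol'(M').
\end{equation}

\emph{Step 4: $\pi$ is an isometry.}
For every compact set $K\subset M'$, the area formula gives
\[
\vol'(K)\leq\vol'\bigl(\pi^{-1}(\pi(K))\bigr)=\vol(\pi(K))\leq\int_K|\Jac\pi|\,d\vol'.
\]
Hence $|\Jac\pi|\geq1$ everywhere.
By the inequality of arithmetic and geometric means, $|d\pi|^2\geq m|\Jac\pi|^{2/m}\geq m$.
Now \eqref{eq:energy} forces equality everywhere, so all singular values of $d\pi$ equal $1$.
Thus $\pi$ is a Riemannian covering.
The volumes agree, so it has one sheet.
\end{proof}

\begin{remark}
Some hypothesis on $g$ is needed.
All flat $m$-tori of a given volume have the same function $G$ near the origin.
Likewise, a manifold with a non-trivial isometry is never spanning, since every $h_\phi$ is invariant under isometries.
\end{remark}

\section{Flexibility of the distance distribution}\label{sec:two}

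The proof of Proposition~\ref{prop:compare} used two entries of the Gram matrix to separate traceless waves from scalar waves.
The distance distribution provides only one of them, namely $I_k=\int a_k$.
The two kinds of waves contribute to $I_k$ with opposite signs, and this lets us prescribe all the $I_k$.
Theorem~\ref{main:two} is the case $\iota_k=I_k(M)$ of the following result.

\begin{theorem}
Let $(M',g_0)$ be a Riemannian manifold of dimension $m\geq3$ and volume $\iota_0$, and let $\iota_1,\iota_2,\dots$ be any real numbers.
Then $g_0$ is a uniform limit of smooth metrics $g'$ with $I_k(g')=\iota_k$ for all $k\geq0$.
\end{theorem}
\begin{proof}
Call a metric \emph{$k$-regular} if $I_j=\iota_j$ for $0\leq j\leq k$ and the first variations of $I_0,\dots,I_k$ are linearly independent at that metric.
The metric $g_0$ is $0$-regular.
We show that for $k\geq1$, every $(k-1)$-regular metric $g$ is a $C^{k-1}$-limit of $k$-regular metrics.
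Given a small $\delta>0$, we can then choose $k$-regular metrics $g_k$ with $\|g_k-g_{k-1}\|_{C^{k-1}}<2^{-k}\delta$.
They converge in $C^\infty$ to a metric with the required properties.

By Lemma~\ref{lem:plane}, the mean of $a_k\sqrt{\det g_\epsilon}$ on a Riemannian plane wave is
\[
\epsilon^2\Bigl(q_k+\frac{\tau\ell_k}4\Bigr)+O(\epsilon^3)=\epsilon^2\,\frac k2D_k\bigl(\beta-(2k^2-1)\tau^2\bigr)+O(\epsilon^3).
\]
The last bracket is positive for the traceless polarization.
It is negative for the scalar polarization, where $\beta=\tau=m-1\geq2$.
Let $e_+$ and $e_-$ be the corresponding perturbations of $g$ on a chart $U$, and let $b_\pm\in C_c^\infty(U)$ be non-zero with disjoint supports.
Choose a smooth family of metrics $g^t$, for $t$ near $0\in\R^k$, such that $g^0=g$ and $t\mapsto(I_0,\dots,I_{k-1})(g^t)$ has invertible differential at $0$.
Put
\[
g_\lambda^{t,\alpha}\coloneqq g^t+\lambda^{-k}(\alpha_+b_+e_++\alpha_-b_-e_-)\cos(\lambda x^1),\qquad\alpha=(\alpha_+,\alpha_-)\in\R^2.
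\]

Apply Lemma~\ref{lem:twoscale} with $L=k$ to $P=a_j\sqrt{\det g}$ for $0\leq j\leq k$.
Integration by parts shows that $\int\Phi_i(x,\lambda x^1)\,dx=\int\bar\Phi_i\,dx+O(\lambda^{-\infty})$.
Hence
\[
I_j(g_\lambda^{t,\alpha})=I_j(g^t)+\lambda^{2j-2k}\Bigl(\int\bar\Phi_k\,dx+O(\lambda^{-1})\Bigr).
\]
Since $\Phi$ depends smoothly on $(t,\alpha)$, this holds locally uniformly together with derivatives in $(t,\alpha)$.
So the maps $(t,\alpha)\mapsto(I_0,\dots,I_k)(g_\lambda^{t,\alpha})$ converge locally in $C^1$ to
\[
\bigl(I_0(g^t),\dots,I_{k-1}(g^t),\ I_k(g^t)+Q_+(t)\alpha_+^2+Q_-(t)\alpha_-^2\bigr).
\]
Here $Q_\pm$ are smooth, and $Q_+(0)Q_-(0)<0$ by Lemma~\ref{lem:twoscale}\textit{(iii)} and the signs found above.

We can therefore choose $\alpha_\pm\neq0$ so that the limit map takes the value $(\iota_0,\dots,\iota_k)$ at $(0,\alpha)$.
It is a submersion there.
By the inverse function theorem, for large $\lambda$ the approximating map takes the same value at a regular point $(t_\lambda,\alpha_\lambda)$, with $(t_\lambda,\alpha_\lambda)\to(0,\alpha)$.
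The corresponding metrics are $k$-regular and converge to $g$ in $C^{k-1}$.
\end{proof}

\begin{thebibliography}{EFHN15}

\bibitem[ABC24]{ABC24} D.~J. Aldous, G.~Blanc and N.~Curien. The distance problem on measured metric spaces. arXiv:2403.10926, 2024.

\bibitem[BGM+26]{BGM} M.~Bleher, M.~G\'omez, F.~M\'emoli, M.~Neumann and A.~Ott. Distributions of metric $n$-point invariants and applications to molecular evolution. arXiv:2610.26070, 2026.

\bibitem[BK04]{BK04} M.~Boutin and G.~Kemper. On reconstructing $n$-point configurations from the distribution of distances or areas. \emph{Adv. Appl. Math.} 32, 2004.

\bibitem[BPP92]{BPP92} R.~Brooks, P.~Perry and P.~Petersen. Compactness and finiteness theorems for isospectral manifolds. \emph{J. Reine Angew. Math.} 426, 1992.

\bibitem[CB69]{CB69} Y.~Choquet-Bruhat. Construction de solutions radiatives approch\'ees des \'equations d'Einstein. \emph{Comm. Math. Phys.} 12, 1969.

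\bibitem[CGW89]{CGW89} F.~R.~K. Chung, R.~L. Graham and R.~M. Wilson. Quasi-random graphs. \emph{Combinatorica} 9, 1989.

\bibitem[EFHN15]{EFHN} T.~Eisner, B.~Farkas, M.~Haase and R.~Nagel. \emph{Operator Theoretic Aspects of Ergodic Theory}. Springer, 2015.

\bibitem[FILN19]{FILN} C.~Fefferman, S.~Ivanov, M.~Lassas and H.~Narayanan. Reconstruction of a Riemannian manifold from noisy intrinsic distances. arXiv:1905.07182, 2019.

\bibitem[GE99]{GE99} K.-G. Grosse-Erdmann. Universal families and hypercyclic operators. \emph{Bull. Amer. Math. Soc.} 36, 1999.

\bibitem[Gil88]{Gil88} P.~B. Gilkey. Leading terms in the asymptotics of the heat equation. In \emph{Geometry of Random Motion}, Contemp. Math. 73, 1988.

\bibitem[GM81]{GM81} C.~D. Godsil and B.~D. McKay. Spectral conditions for the reconstructibility of a graph. \emph{J. Combin. Theory Ser. B} 30, 1981.

\bibitem[GPW09]{GPW09} A.~Greven, P.~Pfaffelhuber and A.~Winter. Convergence in distribution of random metric measure spaces ($\Lambda$-coalescent measure trees). \emph{Probab. Theory Related Fields} 145, 2009.

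\bibitem[Gra73]{Gra73} A.~Gray. The volume of a small geodesic ball of a Riemannian manifold. \emph{Michigan Math. J.} 20, 1973.

\bibitem[Gro07]{Gro07} M.~Gromov. \emph{Metric Structures for Riemannian and Non-Riemannian Spaces}. Birkh\"auser, 2007.

\bibitem[GV79]{GV79} A.~Gray and L.~Vanhecke. Riemannian geometry as determined by the volumes of small geodesic balls. \emph{Acta Math.} 142, 1979.

\bibitem[Ham82]{Ham82} R.~S. Hamilton. Three-manifolds with positive Ricci curvature. \emph{J. Differential Geom.} 17, 1982.

\bibitem[Isa68]{Isa68} R.~A. Isaacson. Gravitational radiation in the limit of high frequency. II. \emph{Phys. Rev.} 166, 1968.

\bibitem[LS11]{LS11} L.~Lov\'asz and B.~Szegedy. Finitely forcible graphons. \emph{J. Combin. Theory Ser. B} 101, 2011.

\bibitem[MN22]{MN22} F.~M\'emoli and T.~Needham. Distance distributions and inverse problems for metric measure spaces. \emph{Stud. Appl. Math.} 149, 2022.

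\bibitem[O'H26]{OH26} J.~O'Hara. Identification of generic polygonal domains by integral-geometric invariants. arXiv:2608.02288, 2026.

\bibitem[OPS88]{OPS88} B.~Osgood, R.~Phillips and P.~Sarnak. Compact isospectral sets of surfaces. \emph{J. Funct. Anal.} 80, 1988.

\bibitem[TT26]{TT26} C.~Th\"ale and P.~Tuchel. Realising atomless laws as distance distributions on metric measure spaces. arXiv:2608.28330, 2026.

\bibitem[Ver04]{Ver04} A.~M. Vershik. Random metric spaces and universality. \emph{Russian Math. Surveys} 59, 2004.

\bibitem[Vil09]{Vil09} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[XW26]{XW26} A.~Xu and T.~Wu. Distance-matrix Wasserstein statistics for scalable Gromov--Wasserstein learning. arXiv:2605.14981, 2026.

\end{thebibliography}

\end{document}
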